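# On operator radii and the step size for an infinite chain of split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CQ operator and the $W$-mapping of Shimoji and Takahashi are built from the same operation. We nest this operation to solve the infinite system $A^kx\in\operatorname{Fix}(S_k)$, $k\ge0$, in a Hilbert space, where $A$ is a bounded linear operator and the mappings $S_k$ are $\theta$-averaged. The step size $\gamma$ turns out to be governed by the operator radius $w_{1/\theta}(A)$ of Sz.-Nagy–Foiaş dilation theory. For projections and resolvents this is the numerical radius. If the system is consistent and $\gamma<1/w_{1/\theta}(A)^2$, a suitably relaxed steepest descent method converges strongly. Equality is allowed when $A$ is surjective and $\theta<1$. If all powers of $A$ have infinite rank, every larger step fails for some linear system, whatever the relaxation parameter.

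**MSC:** 47H09; 47A12; 47A20; 47J25; 65K15

**Keywords:** Averaged mapping; Numerical radius; Split feasibility problem; Unitary dilation; $W$-mapping

## 1 Introduction-preliminaries

Let $A$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem of Censor and Elfving [7] asks for a point of one closed convex set whose image under $A$ lies in another. Byrne [4] solved it by the CQ algorithm. For zeros of maximal monotone operators $N$ and $M$, Byrne, Censor, Gibali, and Reich [5] used the operator

$$\operatorname{Res}^N_s\bigl(I+\gamma A^*(\operatorname{Res}^M_r-I)A\bigr),\tag{1.1}$$

where $\operatorname{Res}^M_r=(I+rM)^{-1}$. Kutbi, Latif, and Qin [13] combined (1.1), for $\gamma<1/\|A\|^2$, with the descent method of Yamada [19] and the $W$-mapping of Shimoji and Takahashi [16]. With a constant weight $\eta$, the latter is

$$(1-\eta)I+\eta S_1\bigl((1-\eta)I+\eta S_2(\cdots)\bigr).\tag{1.2}$$

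Both ingredients come from the Landweber transform $T\mapsto I+\gamma A^*(T-I)A$ studied in [6]. In (1.1) it is applied once, with a general $A$. In (1.2) it is applied indefinitely, with $A=I$ and $\gamma=\eta$. This suggests a question: *if the transform is applied indefinitely with a general $A$, how large may $\gamma$ be?*

From now on, $H$ is a real Hilbert space, $A\ne0$ is a bounded linear operator on $H$, and $S_0,S_1,\dots$ are mappings on $H$. We consider the problem

$$\text{Find}\quad x\in H\quad\text{such that}\quad A^kx\in\operatorname{Fix}(S_k),\quad\forall k\ge0.\tag{1.3}$$

Its solution set is denoted by $\Omega$, and $\Omega_n$ is the set defined by the conditions with $k\le n$. Problem (1.3) asks for an initial state whose entire orbit obeys given constraints, as in the admissible sets of control theory [9]. It contains the finite chains of Reich and Tuyen [14]; see Remark 2.1. It also contains the problem of [13], through the operator $(x,y)\mapsto(x,Ax)$ on a product space.

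For $\gamma>0$ and $n\ge0$, define

$$\begin{aligned}&U_{n,n+1}=I,\\&U_{n,k}=S_k\bigl(I+\gamma A^*(U_{n,k+1}-I)A\bigr),\quad k=n,\dots,0,\\&W_n=U_{n,0}.\end{aligned}\tag{1.4}$$

Then $W_1$ has the form (1.1), and the choice $A=S_0=I$ gives (1.2).

The earlier step size rules measure $A$ by its norm. For $\gamma\le1/\|A\|^2$ the transform preserves nonexpansiveness [6], and this passes to every depth. At depth one, with resolvents and under-relaxation, the range extends to $\gamma<4/\|A\|^2$; see Bartz, Dao, and Phan [1]. For $A=I$, Sulaver [17] recently treated arbitrary variable weights in $(0,1)$.

We show that, for $\theta$-averaged mappings, the relevant size of $A$ is its operator radius $w_{1/\theta}(A)$, defined below. The steps $\gamma<1/w_{1/\theta}(A)^2$ give strong convergence for every consistent problem, with a relaxation parameter independent of the depth (Theorem 2.1). When all powers of $A$ have infinite rank, no $\gamma>1/w_{1/\theta}(A)^2$ does so (Theorem 2.2). The ratio of this threshold to $1/\|A\|^2$ lies between $1$ and $\theta^{-2}$. Multiples of the identity show that a rule using only $\|A\|$ cannot pass $1/\|A\|^2$ at unbounded depth.

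We know of no earlier use of operator radii for split problems. The summation of sector inequalities in our first step is familiar from the circle criterion of control theory [20], and the last step of our convergence proof follows [15, 19].

We now recall some notions. A mapping $S$ on $H$ is $\theta$-averaged, where $\theta\in(0,1]$, if $S=(1-\theta)I+\theta T$ with $T$ nonexpansive. Throughout, $\rho=1/\theta$. An equivalent condition is

$$\bigl\langle(I-S)x-(I-S)y,\,x-y\bigr\rangle\ge\frac\rho2\bigl\|(I-S)x-(I-S)y\bigr\|^2,\quad\forall x,y\in H.\tag{1.5}$$

Metric projections and resolvents are $\frac12$-averaged; see [2].

An operator $T$ on a complex Hilbert space $X$ belongs to the class $\mathcal C_\rho$ of Sz.-Nagy and Foiaş if there is a unitary operator $V$ on a Hilbert space containing $X$ such that

$$T^jh=\rho PV^jh,\quad\forall h\in X,\ j\ge1,$$

where $P$ is the orthogonal projection onto $X$. The operator radius of $T$ is

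$$w_\rho(T)=\inf\{s>0:T/s\in\mathcal C_\rho\}.$$

The spectral radius is $r(T)$, and the numerical radius is $w(T)=\sup_{\|h\|=1}|\langle Th,h\rangle|$. For an operator on $H$, all these notions refer to its complexification. Put

$$\varphi(h,g)=\frac\rho2\|h\|^2-(\rho-1)\operatorname{Re}\langle h,g\rangle+\frac{\rho-2}2\|g\|^2.$$

The proofs rest on the following known results.

**Lemma 1.1** ([18, Theorem I.11.1]) *An operator $T$ belongs to $\mathcal C_\rho$ if and only if $\varphi(h,zTh)\ge0$ for all $h\in X$ and all complex $z$ with $|z|\le1$.*

**Lemma 1.2** ([3, 12]) *Let $\rho\ge1$. Then $T\in\mathcal C_\rho$ if and only if $w_\rho(T)\le1$. Moreover, $w_\rho(cT)=|c|w_\rho(T)$, $w_\rho(T^*)=w_\rho(T)$, and $\|T\|/\rho\le w_\rho(T)\le\|T\|$. Finally,*

$$w_1(T)=\|T\|,\qquad w_2(T)=w(T),\qquad\lim_{\rho\to\infty}w_\rho(T)=r(T).$$

**Lemma 1.3** ([19]) *Let $F$ be $\mathcal L$-Lipschitz continuous and $\tau$-strongly monotone on $H$. Let $0<\mu<2\tau/\mathcal L^2$ and $\nu=1-\sqrt{1-\mu(2\tau-\mu\mathcal L^2)}\in(0,1]$. For $\alpha\in(0,1)$, the mapping $I-\mu\alpha F$ is $(1-\nu\alpha)$-Lipschitz continuous.*

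**Lemma 1.4** ([15]) *Let $a_n\ge0$, $\delta_n\in(0,1)$, $\sum\delta_n=\infty$, and $a_{n+1}\le(1-\delta_n)a_n+\delta_nb_n$. Suppose that $\limsup_ib_{n_i}\le0$ for every subsequence with $\liminf_i(a_{n_i+1}-a_{n_i})\ge0$. Then $a_n\to0$.*

**Lemma 1.5** ([2]) *Let $S$ be nonexpansive on $H$. Then $\operatorname{Fix}(S)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $x\in\operatorname{Fix}(S)$.*

A change of scale removes $\gamma$ from (1.4). Put

$$B=\sqrt\gamma\,A,\qquad\widetilde S_k=\gamma^{k/2}S_k(\gamma^{-k/2}\,\cdot\,).$$

The mapping $\widetilde S_k$ is $\theta$-averaged exactly when $S_k$ is, and linear mappings are unchanged. By backward induction, the data $(B,1,\widetilde S_k)$ produce in (1.4) the mappings $\gamma^{k/2}U_{n,k}(\gamma^{-k/2}\,\cdot\,)$. Thus they give the same $W_n$, $\Omega_n$, and $\Omega$. In the proofs we use these data and omit the tildes.

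## 2 Main results

**Theorem 2.1** *Let $\theta\in(0,1]$, and let $S_k$, $k\ge0$, be $\theta$-averaged mappings on $H$ with $\Omega\ne\emptyset$. Let $\gamma>0$ and $q=\sqrt\gamma\,w_{1/\theta}(A)$. Assume one of the following conditions.*

(a) *$q<1$. In this case put $\displaystyle\kappa=\theta+\frac{(1-\theta)^2q^2}{\theta(1-q^2)}$.*

(b) *$q=1$, $\theta<1$, and $A$ is surjective. In this case choose $b>0$ with $\|A^*h\|\ge b\|h\|$ for all $h$, and put $\kappa=1/(\theta\gamma b^2)$.*

*Let $F$ be $\mathcal L$-Lipschitz continuous and $\tau$-strongly monotone on $H$. Let $\mu\in(0,2\tau/\mathcal L^2)$ and $\lambda\in(0,1/\kappa)$, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then each mapping $(1-\lambda)I+\lambda W_n$ is $\lambda\kappa$-averaged with fixed point set $\Omega_n$, and the sequence*

$$\begin{cases}x_1\in H,\\ y_n=(1-\lambda)x_n+\lambda W_nx_n,\\ x_{n+1}=(I-\mu\alpha_nF)y_n,\quad n\ge1,\end{cases}\tag{2.1}$$

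*converges strongly to the unique $\widetilde x\in\Omega$ such that*

$$\langle F\widetilde x,\widetilde x-y\rangle\le0,\quad\forall y\in\Omega.$$

*Proof* We argue in four steps.

Step 1. We bound the monotonicity of $I-W_n$ from below by a quadratic form.

For vectors $t_0,\dots,t_n\in H$, define

$$e_{n+1}=0,\qquad e_k=t_k+B^*e_{k+1},\quad k=n,\dots,0.\tag{2.2}$$

The lists $(t_k)$ and $(e_k)$ determine each other linearly. Put

$$c_k=\frac\rho2\|t_k\|^2+\langle t_k,B^*e_{k+1}\rangle=\varphi(e_k,B^*e_{k+1}),\qquad Q=\sum_{k=0}^nc_k.\tag{2.3}$$

For $x\in H$, set

$$e_k(x)=(I-U_{n,k})B^kx,\qquad u_k(x)=B^kx-B^*e_{k+1}(x),\qquad t_k(x)=(I-S_k)u_k(x).$$

By (1.4), $U_{n,k}B^kx=S_ku_k(x)$. Hence these vectors satisfy (2.2), and

$$x-W_nx=e_0(x)=\sum_{k=0}^nB^{*k}t_k(x).\tag{2.4}$$

If $p\in\Omega_n$, backward induction gives $t_k(p)=e_k(p)=0$ for all $k\le n$.

Take $x,x'\in H$ and $t_k=t_k(x)-t_k(x')$. Inequality (1.5) for $S_k$ reads

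$$\bigl\langle t_k,\,B^k(x-x')-B^*e_{k+1}\bigr\rangle\ge\frac\rho2\|t_k\|^2,$$

that is, $\langle B^{*k}t_k,x-x'\rangle\ge c_k$. Summing and using (2.4), we obtain

$$\bigl\langle(I-W_n)x-(I-W_n)x',\,x-x'\bigr\rangle\ge Q.\tag{2.5}$$

Step 2. We write $Q$ as a sum of squares.

By Lemma 1.2, $B^*/q\in\mathcal C_\rho$. So there is a unitary operator $V$ with

$$B^{*j}h=\rho q^jPV^jh,\quad\forall h\in H,\ j\ge1.$$

In the dilation space define $f_{n+1}=0$ and $f_k=t_k+qVf_{k+1}$. Then

$$B^*e_k=\sum_{j=k}^nB^{*(j-k+1)}t_j=\rho qPVf_k,\quad0\le k\le n+1.\tag{2.6}$$

Expanding $\|f_k\|^2$ and using (2.6) with index $k+1$ gives

$$c_k=\frac\rho2\bigl(\|f_k\|^2-q^2\|f_{k+1}\|^2\bigr).\tag{2.7}$$

Therefore

$$Q=\frac\rho2\Bigl(\|f_0\|^2+(1-q^2)\sum_{k=1}^n\|f_k\|^2\Bigr).\tag{2.8}$$

Since $t_k=Pf_k-qPVf_{k+1}$, relations (2.2) and (2.6) also give

$$e_k=Pf_k+(\rho-1)qPVf_{k+1}=\rho Pf_k-(\rho-1)t_k.\tag{2.9}$$

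Step 3. We prove that

$$\|e_0\|^2\le2\kappa Q\qquad\text{and}\qquad\|f_k\|^2\le C_kQ,\tag{2.10}$$

where $C_k$ depends only on $k$, $\theta$, and $B$.

In case (a), the second estimate follows from (2.8). By (2.9) and the Cauchy–Schwarz inequality,

$$\|e_0\|^2\le\bigl(\|f_0\|+(\rho-1)q\|f_1\|\bigr)^2\le\Bigl(1+\frac{(\rho-1)^2q^2}{1-q^2}\Bigr)\frac{2Q}\rho=2\kappa Q.$$

In case (b), we have $Q=\frac\rho2\|f_0\|^2$, and (2.6) yields

$$\|e_k\|\le\frac{\rho}{b\sqrt\gamma}\|f_k\|.$$

For $k=0$ this is the first estimate. Since $\rho>1$, relation (2.9) now gives $\|t_k\|\le C\|f_k\|$, with $C$ independent of $k$ and $n$. Thus

$$\|f_{k+1}\|=\|f_k-t_k\|\le(1+C)\|f_k\|,$$

and the second estimate follows by induction.

Combining (2.5) and (2.10), we get

$$\bigl\langle(I-W_n)x-(I-W_n)x',\,x-x'\bigr\rangle\ge\frac1{2\kappa}\bigl\|(I-W_n)x-(I-W_n)x'\bigr\|^2.\tag{2.11}$$

By (1.5), the mapping $(1-\lambda)I+\lambda W_n$ is $\lambda\kappa$-averaged.

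Next take $x'=p\in\Omega_n$. The mapping $I-S_k$ is $2$-Lipschitz continuous, so

$$\|(I-S_k)B^kx\|\le\|t_k\|+2\|B^*e_{k+1}\|\le\|f_k\|+(1+2\rho)\|f_{k+1}\|.$$

Hence there are constants $D_k$, depending only on $k$, $\theta$, and $B$, such that

$$\|(I-S_k)B^kx\|^2\le D_k\langle x-W_nx,\,x-p\rangle,\quad0\le k\le n.\tag{2.12}$$

In particular, $\operatorname{Fix}(W_n)=\Omega_n$.

Step 4. We prove that $x_n\to\widetilde x$.

The set $\Omega$ is closed and convex by Lemma 1.5, so $\widetilde x$ exists and is unique. Put

$$a_n=\|x_n-\widetilde x\|^2,\qquad g_n=\langle x_n-W_nx_n,\,x_n-\widetilde x\rangle.$$

By (2.11), $\|x_n-W_nx_n\|^2\le2\kappa g_n$. Consequently,

$$\|y_n-\widetilde x\|^2\le a_n-2\lambda(1-\lambda\kappa)g_n.\tag{2.13}$$

Lemma 1.3 gives

$$\|x_{n+1}-\widetilde x\|\le(1-\nu\alpha_n)\|x_n-\widetilde x\|+\mu\alpha_n\|F\widetilde x\|,$$

so $\{x_n\}$ and $\{y_n\}$ are bounded. The same lemma and the inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ give

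$$a_{n+1}\le(1-\nu\alpha_n)\|y_n-\widetilde x\|^2+\nu\alpha_nb_n,\qquad b_n=\frac{2\mu}\nu\langle F\widetilde x,\widetilde x-x_{n+1}\rangle.$$

Together with (2.13), this yields

$$a_{n+1}\le(1-\nu\alpha_n)a_n+\nu\alpha_nb_n,\qquad2\lambda(1-\lambda\kappa)g_n\le a_n-a_{n+1}+\nu\alpha_nb_n.$$

Suppose that $\liminf_i(a_{n_i+1}-a_{n_i})\ge0$. Then $g_{n_i}\to0$, and therefore $x_{n_i+1}-x_{n_i}\to0$. By (2.12), $(I-S_k)B^kx_{n_i}\to0$ for each $k$. Lemma 1.5 and the weak continuity of $B^k$ place every weak cluster point of $\{x_{n_i}\}$ in $\Omega$. Hence $\limsup_ib_{n_i}\le0$, and Lemma 1.4 shows that $a_n\to0$. □

The next theorem shows that the bound on $\gamma$ cannot be raised. Its counterexamples are finite homogeneous linear systems.

**Theorem 2.2** *Let $\theta\in(0,1]$. Assume that every power of $A$ has infinite rank and that $\gamma>1/w_{1/\theta}(A)^2$. For each $\lambda>0$, there are linear $\theta$-averaged mappings $S_k$, all but finitely many equal to $I$, and vectors $\xi,x_1\in H$ with the following property. If $Fx=x-\xi$, $\mu=1$, and $\{\alpha_n\}$ is as in Theorem 2.1, then the sequence (2.1) has no weak cluster point in $\Omega$.*

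*If $\theta\ge\frac12$ or $\gamma r(A)^2\le1$, then one choice of $\{S_k\}$ and $\xi$ serves for all $\lambda$ and $x_1$, and $W_n$ has a fixed point outside $\Omega$ for all large $n$. If $\theta=\frac12$, each $S_k\ne I$ can be taken to be the metric projection onto a hyperplane.*

*Proof* By Lemma 1.2, $B^*\notin\mathcal C_\rho$. In Steps 1–3 we assume that $\rho\le2$ or $r(B)\le1$. We regard $Q$ in (2.3) as a function of the list $(e_k)$.

Step 1. We find $n$ and vectors $e_0=0,e_1,\dots,e_n$ in $H$ with $Q<0$.

We first claim that $\varphi(h,\zeta B^*h)<0$ for some complex vector $h$ and some $\zeta$ with $|\zeta|=1$.

Let $\rho\le2$. Lemma 1.1 gives such $h$ and $\zeta$, and some $s\in(0,1]$, with $\varphi(h,s\zeta B^*h)<0$. This expression is concave in $s$ and positive at $s=0$. Hence it is negative at $s=1$.

Let $\rho>2$ and $r(B)\le1$. We use the resolvent form of Lemma 1.1, as in [8]. With $\sigma=(\rho-1)/(\rho-2)>1$,

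$$\varphi(h,g)=\frac{\rho-2}2\bigl(\|\sigma h-g\|^2-(\sigma-1)^2\|h\|^2\bigr).$$

If the claim were false, we would have $\|(\sigma I-zB^*)^{-1}\|\le1/(\sigma-1)$ for $|z|=1$. This inverse is holomorphic near the closed unit disk, so the maximum principle extends the bound to $|z|\le1$. Lemma 1.1 would then give $B^*\in\mathcal C_\rho$, a contradiction.

Now take $e_0=0$ and $e_k=\zeta^kh$ for $1\le k\le n$. Then

$$\sum_{k=0}^n\varphi(e_k,B^*e_{k+1})=(n-1)\varphi(h,\zeta B^*h)+\frac{\rho-2}2\|B^*h\|^2+\frac\rho2\|h\|^2,$$

which is negative for large $n$. The left side is the sum of the values of $Q$ on the real and imaginary parts of the list. One of these parts is the required list.

Step 2. We arrange that $e_0=0$, $Q\le0$, and the vectors $B^{*k}e_k$, $1\le k\le n$, are linearly independent. For $\theta=\frac12$, we also arrange that $Q=0$.

Since $B^{*k}$ has infinite rank, the preimage of a finite-dimensional subspace under $B^{*k}$ is a proper closed subspace of $H$. Thus arbitrarily small changes of $e_1,\dots,e_n$, made one at a time, achieve independence and keep $Q<0$.

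Let $\theta=\frac12$, and call the list from Step 1 $e^-$. A list $e^+$ whose only nonzero entry is $e_1^+$ has $Q=\|e_1^+\|^2>0$. Perturb both lists as above, keeping the signs of $Q$, so that all $2n$ vectors $B^{*k}e_k^\pm$, $1\le k\le n$, are independent. Every list on the segment between $e^-$ and $e^+$ then has the required independence, and $Q$ vanishes at one of them.

Step 3. We construct the mappings.

Let $t_k$ and $c_k$ be given by (2.2) and (2.3), and put

$$v_k=B^{*k}t_k=B^{*k}e_k-B^{*(k+1)}e_{k+1}.$$

The vectors $v_1,\dots,v_n$ are independent, and $v_0=-(v_1+\dots+v_n)$ because $e_0=0$. In particular, every $t_k$ is nonzero. Choose $\widehat x$ with $\langle v_k,\widehat x\rangle=c_k$ for $1\le k\le n$. Then

$$\langle v_0,\widehat x\rangle=c_0-Q\ge c_0.$$

Thus the vectors $u_k=B^k\widehat x-B^*e_{k+1}$ satisfy

$$\langle t_k,u_k\rangle\ge\frac\rho2\|t_k\|^2,\quad0\le k\le n,$$

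with equality for all $k$ when $Q=0$. Define $S_k=I$ for $k>n$, and

$$S_ku=u-\frac{\langle t_k,u\rangle}{\langle t_k,u_k\rangle}\,t_k,\quad0\le k\le n.\tag{2.14}$$

For $k\le n$ we have $S_k=I-\omega_kP_k$, where $P_k$ is the orthogonal projection onto $\mathbb Rt_k$ and $0<\omega_k\le2\theta$. So $S_k$ is $\theta$-averaged. For $\theta=\frac12$ we have $\omega_k=1$, and $S_k$ is the projection onto $t_k^\perp$.

Since $(I-S_k)u_k=t_k$, backward induction gives $t_k(\widehat x)=t_k$ and $e_k(\widehat x)=e_k$. Hence $W_n\widehat x=\widehat x$. On the other hand, $\widehat x\notin\Omega$, because the vectors $t_k(\widehat x)$ are nonzero. Note also that $W_j=W_n$ for $j\ge n$.

Let $E=\operatorname{span}\{v_0,\dots,v_n\}$, so that $\Omega=E^\perp$. The linear operator $G=I-W_n$ vanishes on $E^\perp$, and its range lies in $E$ by (2.4). It annihilates the nonzero component of $\widehat x$ in $E$. Since $E$ is finite-dimensional, $G(H)=G(E)\ne E$. Choose a nonzero $\xi\in E$ orthogonal to $G(H)$.

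For any $\lambda$ and $x_1$, and for $j\ge n$, the sequence (2.1) satisfies

$$\langle x_{j+1},\xi\rangle=(1-\alpha_j)\langle x_j,\xi\rangle+\alpha_j\|\xi\|^2.$$

Therefore $\langle x_j,\xi\rangle\to\|\xi\|^2>0$. As $\xi\perp\Omega$, no weak cluster point lies in $\Omega$.

Step 4. We treat the remaining case, in which $\rho>2$ and $r(B)>1$.

Here $\|B^m\|\to\infty$. Choose $m\ge1$ and a unit vector $h\in H$ such that $v=B^{*m}h$ satisfies $2\theta\lambda\|v\|^2\ge3$. Let $S_m=I-2\theta\langle\cdot,h\rangle h$, and let $S_k=I$ for $k\ne m$. Then $W_j=I$ for $j<m$, and $I-W_j=2\theta\langle\cdot,v\rangle v$ for $j\ge m$.

Take $\xi=0$ and $x_1=v$. Every $x_j$ is a nonzero multiple of $v$, and $\|x_{j+1}\|\ge2(1-\alpha_j)\|x_j\|$ for $j\ge m$. Hence $\|x_j\|\to\infty$. □

Theorem 2.1 does not require the mappings $W_n$ to converge. The following result gives conditions under which they do. For $A=I$ and $\theta=1$, it reduces to the constant-weight case of the lemma of Shimoji and Takahashi [16].

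**Theorem 2.3** *Under the assumptions of Theorem 2.1, for $p\in\Omega$, $x\in H$, and $m>n$,*

$$\|W_mx-W_nx\|\le\frac{2\kappa}\theta\,q^{n+1}\bigl\|(\sqrt\gamma A)^{n+1}(x-p)\bigr\|.$$

*In case* (a)*, $W=\lim_nW_n$ exists uniformly on bounded sets. In case* (b)*, it exists pointwise if $(\sqrt\gamma A)^n\to0$ strongly. In both situations, $\operatorname{Fix}(W)=\Omega$.*

*Proof* Form the vectors $t_k(x)$ and $e_k(x)$ at depths $m$ and $n$. For $k\le n$, let $t_k$ and $e_k$ be their differences, and put

$$t_{n+1}=e_{n+1}=(I-U_{m,n+1})B^{n+1}x.$$

This list satisfies (2.2), with $n+1$ in place of $n$. For $k\le n$, the two arguments of $S_k$ differ by $-B^*e_{k+1}$, so (1.5) gives $c_k\le0$. By (2.7), $\|f_k\|\le q\|f_{k+1}\|$. Since $f_{n+1}=e_{n+1}$ and $S_0$ is nonexpansive, (2.6) yields

$$\|W_mx-W_nx\|\le\|B^*e_1\|\le\rho q\|f_1\|\le\rho q^{n+1}\|e_{n+1}\|.$$

The mapping $U_{m,n+1}$ is of the form (1.4) for the shifted family, and it fixes $B^{n+1}p$. Hence (2.11) gives $\|e_{n+1}\|\le2\kappa\|B^{n+1}(x-p)\|$. This proves the estimate.

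The convergence statements follow from it and from $\|B^{n+1}\|\le\rho q^{n+1}$. Clearly $W$ fixes $\Omega$. If $Wx=x$, letting $n\to\infty$ in (2.12) shows that $x\in\Omega$. □

All powers of a surjective operator are surjective. Theorems 2.1 and 2.2 therefore give a complete answer for such operators, including the endpoint.

**Corollary 2.1** *Let $H$ be infinite-dimensional, let $A$ be surjective, and let $\theta\in(0,1)$. The following statements are equivalent.*

(i) *There is $\lambda>0$ such that (2.1) converges strongly to $\widetilde x$ for every $\theta$-averaged family with $\Omega\ne\emptyset$ and all $F$, $\mu$, $\{\alpha_n\}$, and $x_1$ as in Theorem 2.1.*

(ii) *$\gamma\le1/w_{1/\theta}(A)^2$.*

The same arguments characterize the dilation classes in terms of nonlinear mappings.

**Corollary 2.2** *Let $\theta\in(0,1]$, and assume that every power of $A$ has infinite rank. Then $\sqrt\gamma A\in\mathcal C_{1/\theta}$ if and only if $I-W_n$ is monotone for every $n$ and every family of $\theta$-averaged mappings.*

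*Proof* If $B\in\mathcal C_\rho$, then $q\le1$, and monotonicity follows from (2.5) and (2.8).

Otherwise, Lemma 1.1 and continuity give $\varphi(h,zB^*h)<0$ for some $h$ and some $|z|<1$. For $e_k=z^kh$, $0\le k\le n$, we have

$$\sum_{k=0}^n\varphi(e_k,B^*e_{k+1})=\varphi(h,zB^*h)\sum_{k=0}^{n-1}|z|^{2k}+\frac\rho2|z|^{2n}\|h\|^2,$$

which is negative for large $n$. Pass to the real or imaginary part, and perturb it so that $Q<0$ and the vectors $B^{*k}e_k$, $0\le k\le n$, are independent. Then the vectors $v_k=B^{*k}t_k$, $0\le k\le n$, are independent. Choose $\widehat x$ with $\langle v_k,\widehat x\rangle=c_k$ for all these $k$. The mappings (2.14) are $\theta$-averaged and give

$$W_n0=0,\qquad\langle\widehat x-W_n\widehat x,\widehat x\rangle=\sum_{k=0}^n\langle v_k,\widehat x\rangle=Q<0.$$

Thus $I-W_n$ is not monotone. □

For split inclusions we obtain the following result, in which the resolvent parameters may vary from one iteration to the next.

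**Corollary 2.3** *Let $M_k$, $k\ge0$, be maximal monotone operators on $H$, and assume that $\Omega=\{x:0\in M_k(A^kx)\text{ for all }k\}$ is nonempty. Form $W_n$ from the resolvents $S_k=\operatorname{Res}^{M_k}_{r_{n,k}}$, where $r_{n,k}\ge r_k>0$. Suppose that*

$$0<\gamma<\frac1{w(A)^2},\qquad0<\lambda<2\bigl(1-\gamma w(A)^2\bigr),$$

*and let $F$, $\mu$, and $\{\alpha_n\}$ be as in Theorem 2.1. Then (2.1) converges strongly to $\widetilde x$.*

*Proof* Take $\theta=\frac12$, so that $1/\kappa=2(1-q^2)$. The constants in (2.11) and (2.12) do not depend on the family. The resolvent identity gives

$$\|u-\operatorname{Res}^M_ru\|\le2\|u-\operatorname{Res}^M_su\|,\quad0<r\le s.$$

Hence (2.12) holds, with $4D_k$ in place of $D_k$, for the fixed mappings $\operatorname{Res}^{M_k}_{r_k}$. Step 4 of the proof of Theorem 2.1 now applies without change. □

*Remark 2.1* We record three special cases.

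1. A chain of operators $A_k:H_{k-1}\to H_k$, $1\le k\le m$, as in [14], defines a block shift $A$ on $H_0\oplus\dots\oplus H_m$ with $A^{m+1}=0$. The inequality of Haagerup and de la Harpe [10] gives $w(A)\le\max_k\|A_k\|\cos\frac\pi{m+2}$. For $m=1$, Corollary 2.3 recovers the range $\gamma<4/\|A_1\|^2$, $\lambda<2-\gamma\|A_1\|^2/2$ known from [1].

2. Let $(Af)(t)=\int_0^tf(s)\,ds$ on $L^2(0,1)$, so that (1.3) constrains all iterated integrals of a function. Here $\|A\|=2/\pi$ and $r(A)=0$; see [11]. Moreover, $w(A)=\frac12$, because $|\langle Af,f\rangle|\le\frac12\bigl(\int_0^1|f|\bigr)^2\le\frac12\|f\|^2$, with equality for $f=1$. The norm rule allows $\gamma\le\pi^2/4$. With metric projections, every $\gamma<4$ works. Since $A$ is injective, Theorem 2.2 shows that every $\gamma>4$ produces false fixed points for some family of hyperplanes.

3. Let $T_k$ be nonexpansive and $\gamma r(A)^2<1$. The mappings $(1-\theta)I+\theta T_k$ have the same fixed points as $T_k$, and Lemma 1.2 shows that condition (a) holds for all small $\theta$.

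*Remark 2.2* The endpoint $q=1$ can fail when $\theta=1$. Indeed, $A=I$, $\gamma=1$, $S_0=S_1=-I$, and $S_k=I$ for $k\ge2$ give $W_n=I$ for $n\ge1$, whereas $\Omega=\{0\}$. We have not classified convergence at the endpoint when $\theta=1$ or $A$ is not surjective.

For a matrix $A$, Theorem 2.1 applies, but we have not determined the exact threshold in the given dimension. The proof of Theorem 2.2 needs only $\operatorname{rank}A^n\ge2n$ for the $n$ found in its first step. Thus, for a matrix that is not nilpotent, each $\gamma>1/w_{1/\theta}(A)^2$ fails on a direct sum of finitely many copies of $A$.

## References

1. Bartz, S., Dao, M.N., Phan, H.M.: Conical averagedness and convergence analysis of fixed point algorithms. J. Glob. Optim. **82**, 351–373 (2022)
2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
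3. Berger, C.A.: A strange dilation theorem. Not. Am. Math. Soc. **12**, 590 (1965)
4. Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)
5. Byrne, C., Censor, Y., Gibali, A., Reich, S.: The split common null point problem. J. Nonlinear Convex Anal. **13**, 759–775 (2012)
6. Cegielski, A., Reich, S., Zalas, R.: Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. Optimization **69**, 605–636 (2020)
7. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
8. Davis, C.: The shell of a Hilbert-space operator. Acta Sci. Math. (Szeged) **29**, 69–86 (1968)
9. Gilbert, E.G., Tan, K.T.: Linear systems with state and control constraints: the theory and application of maximal output admissible sets. IEEE Trans. Autom. Control **36**, 1008–1020 (1991)
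10. Haagerup, U., de la Harpe, P.: The numerical radius of a nilpotent operator on a Hilbert space. Proc. Am. Math. Soc. **115**, 371–379 (1992)
11. Halmos, P.R.: A Hilbert Space Problem Book, 2nd edn. Springer, New York (1982)
12. Holbrook, J.A.R.: On the power-bounded operators of Sz.-Nagy and Foiaş. Acta Sci. Math. (Szeged) **29**, 299–310 (1968)
13. Kutbi, M.A., Latif, A., Qin, X.: On iterative solutions of a split feasibility problem with nonexpansive mappings. J. Inequal. Appl. **2019** (2019)
14. Reich, S., Tuyen, T.M.: Iterative methods for solving the generalized split common null point problem in Hilbert spaces. Optimization **69**, 1013–1038 (2020)
15. Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
16. Shimoji, K., Takahashi, W.: Strong convergence to common fixed points of infinite nonexpansive mappings and applications. Taiwan. J. Math. **5**, 387–404 (2001)
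17. Sulaver, E.: Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems. Preprint, arXiv:2612.42517
18. Sz.-Nagy, B., Foiaş, C.: Harmonic Analysis of Operators on Hilbert Space. North-Holland, Amsterdam (1970)
19. Yamada, I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Butnariu, D., Censor, Y., Reich, S. (eds.) Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. North-Holland, Amsterdam (2001)
20. Zames, G.: On the input-output stability of time-varying nonlinear feedback systems, Part II. IEEE Trans. Autom. Control **11**, 465–476 (1966)
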